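# The sample complexity of large scale mean-variance allocation from replayed wealth data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) methods for mean-variance (MV) allocation can be trained on the investor's wealth alone, by replaying one market history under different portfolios. We determine how much history this requires. Consider a Black–Scholes market with $d$ stocks, unknown drift, unknown covariance of condition number at most $\kappa$, and Sharpe ratio at most one per period. The learner may try $b$ fixed-dollar portfolios on each period, adaptively and in any order, and sees only their gains. For $b\le(1-\delta)d$, $d\ge40/\delta$ and $\varepsilon\le\delta/20$, we prove that

$$\frac{d^2}{b\,\varepsilon}+\frac{d^3}{b^2}\log\Big(1+\frac{\kappa b}{\varepsilon d}\Big)$$

periods are necessary and sufficient, up to factors depending only on $\delta$, to reduce the worst-case expected loss in squared Sharpe ratio to $\varepsilon$. With $b=d$, in contrast, $O(d/\varepsilon)$ periods suffice for every $\kappa$. The lower bound extends to the terminal Sharpe ratio of dynamic strategies that keep learning from their wealth while they trade. The upper bound is attained by Gaussian exploration with a learned covariance.

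## 1 Introduction

Continuous-time RL [1] has become a popular approach to the MV problem of Markowitz [2, 3]. Wang and Zhou [4] solved an exploratory version of this problem with one stock and derived the EMV algorithm from it. Wang [5] extended the theory and the algorithm to many stocks, and reported good results with up to 100 stocks and only ten years of monthly data.

Part of the appeal of this approach is what it leaves out. EMV is trained on samples of time and wealth, so its state is one-dimensional however many stocks there are. It also never inverts an estimated covariance matrix. Accordingly, [5] presents the method as scalable and data efficient, and as a way around ill-conditioning. Its convergence theorem, however, assumes exact policy updates, and the experiments replay the same history thousands of times. This leaves open how data efficient any method trained on wealth can be, and how much of that efficiency is due to replay.

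We answer both questions in the market model of [5]. Suppose that each historical period can be used $b$ times, where $b/d$ stays away from one. For large $d$, small $\varepsilon$ and Sharpe ratios at most one per period, the minimax number of periods has the order displayed in the abstract (Theorem 5). The first term is the cost of learning the mean. The second comes from the unknown covariance, and it has three consequences when the accuracy is fixed and $\kappa\ge d^2$.

- Without replay, wealth data require order $d^3\log\kappa$ periods, while price data require $O(d)$.
- Using each period $b$ times divides the required history by order $b^2$. An additional trial on an old period is thus worth more than a trial on a new one.
- The factor $\log\kappa$ is still present at $b=0.99d$. It disappears at $b=d$, where the learner can reconstruct every stock return.

The main difficulty is adaptivity. A learner can use its first observations to hedge, and hedged portfolios give less noisy observations from which to hedge better. We bound the speed of this process for all learners at once, by deleting a single factor from a random factor model.

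## 2 Notations & Background

Vectors are columns, a prime denotes transposition, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Continuous-time MV problem

As in [5], discounted wealth under dollar positions $u_t\in\mathbb R^d$ follows

$$dx_t=\sigma u_t\cdot(\rho\,dt+dW_t),\tag{1}$$

with a constant invertible volatility matrix $\sigma$ and a constant market price of risk $\rho$. When these are known, the largest squared Sharpe ratio of $x_T-x_0$ is $e^{|\rho|^2T}-1$ [3]. The optimal exploratory policy of [5] is Gaussian. Its mean is $\sigma^{-1}\rho\,(w-x_t)$, where $w$ is a Lagrange multiplier, and its covariance is proportional to $(\sigma'\sigma)^{-1}$.

Divide time into periods of length $\Delta$. By (1), a dollar position $u$ held throughout period $t$ gains exactly $u\cdot R_t$, where the $R_t$ are independent and

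$$R_t\sim\mathcal N(\mu,\Sigma),\qquad \mu=\Delta\,\sigma'\rho,\qquad \Sigma=\Delta\,\sigma'\sigma .$$

Put $u^*=\Sigma^{-1}\mu=\sigma^{-1}\rho$ and $s=\mu'\Sigma^{-1}\mu=|\rho|^2\Delta$. Define

$$S(u)=\frac{(u\cdot\mu)^2}{u'\Sigma u},\qquad F(u)=(u-u^*)'\Sigma(u-u^*),$$

with $S(0)=0$. Thus $S(u)$ is the one-period squared Sharpe ratio, and its maximum is $s$. The two measures of error are related by

$$s-S(u)=\min_{t\in\mathbb R}F(tu)\le\min\{s,F(u)\}.\tag{2}$$

The error $F$ also determines the performance of the feedback policy $u_t=u\,(w-x_t)$. By Itô's formula, this policy has

$$\mathbb E(x_T-w)^2=(x_0-w)^2\exp\big(-(s-F(u))\,T/\Delta\big).$$

Let $\mathcal M(\kappa)$ be the set of markets $(\mu,\Sigma)$ with $s\le1$ and $\lambda_{\max}(\Sigma)\le\kappa\,\lambda_{\min}(\Sigma)$.

### 2.2 Learning from replayed wealth data

Let $1\le b\le d$. An **$(n,b)$-learner** has access to $n$ periods. In each *query* it chooses a period $t$ and a portfolio $u\in\mathbb R^d$, and observes $u\cdot R_t$. Each period may be queried at most $b$ times. The choices are arbitrary measurable functions of a random seed and all earlier answers. The seed and the answers form the *record*, from which the learner computes an output $\hat u\in\mathbb R^d$.

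Any algorithm that runs $b$ episodes on one history and observes only its own actions and wealth fits this description. The case $b=1$ corresponds to training on fresh episodes. The case $b=d$ corresponds to observing all stock returns.

Throughout, write

$$\bar n(\varepsilon)=\frac{d^2}{b\,\varepsilon}+\frac{d^3}{b^2}\log\Big(1+\frac{\kappa b}{\varepsilon d}\Big).\tag{3}$$

## 3 Limits of Learning from Wealth Data

The hard markets are factor models. We take $\Sigma=I+\tau\Theta'\Theta$, where $\Theta$ is a Gaussian matrix of loadings on order $d$ factors, and draw $\mu$ independently from an isotropic Gaussian law. When the factors are strong, a good portfolio must nearly hedge all of them. Only such portfolios reveal much about $\mu$, and the learner has to find many linearly independent ones.

**Theorem 1.** *Let $k=d-b\ge40$, $\kappa\ge1$ and $0<r\le1$. For every $(n,b)$-learner there is a market with $I\preceq\Sigma\preceq\kappa I$ and $\frac{rk}{10d}\le s\le r$ in which*

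$$\frac{\mathbb E\,S(\hat u)}{s}\le\frac{10}{k}+5040\,\Big(\frac dk\Big)^2\frac{n}{\bar n(r)} .$$

**Proof.** See Appendix C.1. ∎

For $b\le d/2$, large $d$ and $n\ll\bar n(r)$, the learner therefore obtains a vanishing fraction of the available squared Sharpe ratio. The level $r$ is arbitrary, so this also applies to the small per-period Sharpe ratios met in practice.

One might hope to do better with a policy that is nonlinear in wealth, or that keeps learning after training. Consider a **wealth-based strategy**, which is trained as an $(n,b)$-learner and then trades for $m$ new periods, with $T=m\Delta$. Its position in each period may depend on the training record, on fresh randomization and on its gains so far. We require only that the positions be square integrable given the training record. Let $\mathrm{SR}_T$ be the Sharpe ratio of $x_T-x_0$ given that record, with $0/0=0$.

**Theorem 2.** *Under the assumptions of Theorem 1, for every wealth-based strategy there is a market with $I\preceq\Sigma\preceq\kappa I$ and $\frac{rk}{10d}\le s\le r$ in which*

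$$\frac{\mathbb E\,\mathrm{SR}_T^2}{e^{|\rho|^2T}-1}\le\frac{10}{k}+5040\,\Big(\frac dk\Big)^2\frac{n+m}{\bar n(r)} .$$

**Proof.** See Appendix C.2. ∎

The bound holds for every choice of target, temperature, leverage constraint and function approximator.

## 4 RL Algorithm Design

We now construct a learner that matches Theorem 1. It first learns an exploration covariance close to the shape $\Sigma^{-1}$ prescribed in [5], and then learns $u^*$.

The learner maintains an invertible matrix $L$ and writes portfolios as $u=L\alpha$. In these coordinates the unknown parameters are

$$A=L'\Sigma L,\qquad \nu=L'\mu,\qquad a=\operatorname{tr}A .$$

It uses three operations, always on unused periods.

- A *raw draw* is $\tilde\xi=L'R_t\sim\mathcal N(\nu,A)$. The learner can read $b$ linear functionals of it.
- A *centered draw* is $\xi=L'(R_t-R_{t+1})/\sqrt2\sim\mathcal N(0,A)$. The learner can read $b$ linear functionals of it by making the same queries in both periods.
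- A *scale estimate* is $V=\sum_{i=1}^9(g_i\cdot\xi_i)^2$, with centered draws $\xi_i$ and independent $g_i\sim\mathcal N(0,I)$.

### 4.1 A covariance improvement theorem

Start with $L_0=I$. In each round, generate a $d\times b$ standard Gaussian matrix $G$ and read $G'\xi$ for a centered draw $\xi$. Take a scale estimate $V$ and update

$$\hat\xi=GG'\xi,\qquad L\leftarrow L\Big(I+\frac{\eta_0}{d^2}\,\frac{\hat\xi\hat\xi'}{V}\Big)^{-1/2},\tag{4}$$

where $\eta_0$ is a small absolute constant. After $j$ rounds, let

$$H_j=\frac{\operatorname{tr}(L_j'\Sigma L_j)}{d}\,(L_jL_j')^{-1}.$$

This is the inverse of the exploration covariance, normalized so that $\operatorname{tr}(H_j^{-1}\Sigma)=d$. The ideal value is $H_j=\Sigma$.

**Theorem 3.** *Let $1\le b\le d$, and let $\Sigma$ have condition number at most $\kappa$. Then for every $j\ge0$,*

$$\mathbb E H_j\preceq\big(C+\kappa\,e^{-cjb^2/d^3}\big)\,\Sigma .$$

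**Proof.** See Appendix C.3. ∎

### 4.2 The two-stage algorithm

Let $M=\lfloor n/65\rfloor$, and output zero if $M=0$. Otherwise run $M$ rounds of (4) and freeze $L=L_M$. Then start from $\alpha_0=0$ and run $M$ rounds of the following procedure, in which $\alpha$ denotes the current iterate.

1. Take three centered draws $\xi_1,\xi_2,\xi_3$ and a scale estimate $V$. Set $h=\big(V^{-1}\sum_{i=1}^3(\alpha\cdot\xi_i)^2\big)^{1/2}$.
2. Take a centered draw $\xi$, a raw draw $\tilde\xi$ and independent $g_1,\dots,g_b\sim\mathcal N(0,I)$. Set
$$\hat\nabla=\frac1b\sum_{j=1}^b\left[\frac{((\alpha+hg_j)\cdot\xi)^2}{2h}-g_j\cdot\tilde\xi\right]g_j ,\tag{5}$$
omitting the first term in the bracket if $\alpha=0$.
3. Take another scale estimate $\tilde V$ and update $\alpha\leftarrow\alpha-\dfrac{\gamma_0b}{d\,\tilde V}\,\hat\nabla$, where $\gamma_0$ is a small absolute constant.

The output is $\hat u=L\,M^{-1}\sum_{i=0}^{M-1}\alpha_i$. A round uses 20 periods in the first stage and 45 in the second, so this is an $(n,b)$-learner. It needs no knowledge of $\kappa$, $s$ or the scale of $\Sigma$. It can be run as $b$ episodes that move through the history side by side.

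**Theorem 4.** *For all $1\le b\le d$, $n\ge1$ and $\kappa\ge1$, and in every market of $\mathcal M(\kappa)$, this learner satisfies*

$$\mathbb E\min\{1,F(\hat u)\}\le\frac{Cd^2}{bn}\Big(1+\kappa\,e^{-cnb^2/d^3}\Big).$$

**Proof.** See Appendix C.4. ∎

## 5 Sample Complexity Results

### 5.1 The minimax rate

Let $n^*(\varepsilon)$ be the least $n$ for which some $(n,b)$-learner has $\mathbb E[s-S(\hat u)]\le\varepsilon$ throughout $\mathcal M(\kappa)$.

**Theorem 5.** *Let $0<\delta<1$, $d\ge40/\delta$, $1\le b\le(1-\delta)d$, $\kappa\ge1$ and $0<\varepsilon\le\delta/20$. Then*

$$c\,\delta^3\,\bar n(\varepsilon)\le n^*(\varepsilon)\le C\,\bar n(\varepsilon).$$

*The same holds with the loss $\min\{1,F(\hat u)\}$ in place of $s-S(\hat u)$.*

**Proof.** See Appendix C.5. ∎

The rate has two regimes. For $\kappa b\le\varepsilon d$ it is of order $\kappa d^2/(b\varepsilon)$, so the condition number is paid in full. Beyond that point it grows logarithmically in $\kappa$.

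### 5.2 Comparison with price data

If $\Sigma$ is known, cycling through the columns of $\Sigma^{-1/2}$ estimates each coordinate of $\Sigma^{-1/2}\mu$ from $\lfloor nb/d\rfloor$ observations. Then $O(d^2/(b\varepsilon))$ periods suffice, which is the first term of (3).

If $b=d$, the learner can form the sample mean $\bar R$ and the scatter matrix $\mathsf S=\sum_t(R_t-\bar R)(R_t-\bar R)'$. For $\hat u=(n-d-2)\mathsf S^{-1}\bar R$ and $n>d+4$, the standard inverse Wishart moments (see [6]) give

$$\mathbb EF(\hat u)=\frac{(n-2)(n-d-2)}{(n-d-1)(n-d-4)}\Big(s+\frac dn\Big)-s .$$

This is $O(d/n)$ when $n\ge2d+8$ and $s\le1$, whatever the condition number.

*Table 1: Periods and queries for fixed small $\varepsilon$, large $d$ and $\kappa\ge d^2$.*

| Data | Periods $n$ | Queries $nb$ |
|---|---|---|
| Wealth, $b=1$ | $\asymp d^3\log\kappa$ | $\asymp d^3\log\kappa$ |
| Wealth, $b\le0.99d$ | $\asymp (d^3/b^2)\log\kappa$ | $\asymp (d^3/b)\log\kappa$ |
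| Wealth, $\Sigma$ known | $O(d^2/b)$ | $O(d^2)$ |
| Prices, $b=d$ | $O(d)$ | $O(d^2)$ |

These results do not contradict the experiments in [5]. Those use 1000 or 20000 episodes with $d\le100$, and $d$ episodes with Gaussian actions on one set of stocks already determine all its returns. Theorem 5 shows that heavy replay is necessary. In the worst case, learning from $O(d)$ periods requires order $d$ uses of each period.

## 6 Related Work

Most analyses of MV learning assume that prices are observed. Kan and Zhou [6] compute the loss of plug-in rules, Pav [7] bounds the attainable Sharpe ratio by a Cramér–Rao argument, and De Franco, Nicolle and Pham [8] solve the Bayesian continuous-time problem. Huang, Jia and Zhou [9] prove sublinear Sharpe ratio regret for a successor of EMV. They also point out that a small investor who sees prices can evaluate every portfolio, which is our case $b=d$.

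Wealth data with $b=1$ are a form of bandit feedback. Du et al. [10] obtain regret of order $n^{2/3}$, up to logarithms, for an MV objective on the simplex with this feedback. The term $d^2/\varepsilon$ and its proof by a Gaussian prior are familiar from linear bandits [11]. Weltz et al. [12] study best-arm identification with noise variance $u'\Sigma u$. Their algorithm has an additive cost quadratic in the ratio of arm variances. Their lower bound treats $\Sigma$ as known, and they ask for one that does not. Theorem 5 determines the cost of an unknown $\Sigma$ for the MV objective, with or without replay.

The closest result on $b$-dimensional observations is due to Azizyan, Krishnamurthy and Singh [13]. For nonadaptive random projections, they show that the error in estimating a covariance in spectral norm is of order $\|\Sigma\|\sqrt{d^3/(nb^2)}$, up to logarithms. The scale $d^3/b^2$ and the back-projection in (4) both appear in their work. Our lower bound allows adaptive projections and return visits to old samples. It applies to a learner that must output only one portfolio, and it identifies the logarithmic dependence on $\kappa$.

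Several other ideas come from earlier work. Rajaraman and Han [14] use unknown curvature to obtain lower bounds in bandit convex optimization. Blanchard, Ostrovskii and Saha [15] derive a bandit PCA lower bound from a covariance estimation problem. Wishart matrices serve as hard instances for exact queries in [16, 17]. Controlling adaptivity by a leave-one-out relative entropy follows Feldman and Steinke [18], and the first step in the proof of Theorem 2 is the Hansen–Jagannathan bound [19]. Our algorithm combines covariance adaptation in the spirit of [20], Gaussian gradient estimates [21] and averaged constant-step stochastic approximation [22].

## 7 Conclusions

We determined the minimax amount of history needed to learn an MV portfolio from wealth data in a large Black–Scholes market with per-period Sharpe ratio at most one, when each period is used at most $(1-\delta)d$ times. A one-dimensional state removes neither the cost of dimension nor that of ill-conditioning. Replay reduces the covariance cost quadratically in ill-conditioned markets, and Gaussian exploration attains the optimal rate once its covariance is learned.

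Two questions remain open. When $d-b=o(d)$, our upper and lower bounds do not match. Also, the hard markets have order $d$ factors, and we have not determined the rate for markets known to have only a few.

## Appendix A: Law of the Replayed Data

For lower bounds we may assume that each period receives exactly $b$ linearly independent queries. Indeed, a query in the span of earlier queries to the same period has a known answer, and can be replaced by one outside that span. Unused queries can be made at the end.

Let $U_t$ be the $d\times b$ matrix of queries to period $t$, in the order they were made, and let $y_t=U_t'R_t$. By induction over the queries, the $R_t$ remain independent given the past. Each has the law $\mathcal N(\mu,\Sigma)$ conditioned on the linear equations revealed about it. Multiply the conditional densities of the answers and group them by period. Given the seed, the answers then have density

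$$\prod_{t=1}^n\varphi\big(y_t;\,U_t'\mu,\;U_t'\Sigma U_t\big),\tag{6}$$

where $\varphi$ is the Gaussian density with the indicated mean and covariance.

Apply Gram–Schmidt to the columns of $U_t$ in the inner product defined by $\Sigma$. This gives $Q_t=(q_{t1},\dots,q_{tb})$ with $Q_t'\Sigma Q_t=I$. Put $\zeta_t=Q_t'(R_t-\mu)$. Both $Q_t$ and $\zeta_t$ are functions of $\mu$, $\Sigma$ and the record.

Given the market, $q_{tj}$ is determined when the $j$-th query to period $t$ is chosen. At that moment $\zeta_{tj}$ is standard normal and independent of the past. Hence $\mathbb E|\zeta_t|^2=b$. Orthogonality of martingale increments also gives, for each fixed vector $\theta$,

$$\mathbb E(\theta'Q_t\zeta_t)^2=\mathbb E|Q_t'\theta|^2 .\tag{7}$$

Finally, define the information matrix for the mean,

$$J(\Sigma)=\sum_{t=1}^nU_t(U_t'\Sigma U_t)^{-1}U_t' .$$

It satisfies $\operatorname{tr}(J(\Sigma)\Sigma)=nb$. For a fixed record, it is decreasing in $\Sigma$ in the semidefinite order.

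## Appendix B: Moments of the Scale Estimate

For every positive definite $A$ with trace $a$, the scale estimate satisfies

$$\mathbb EV=9a,\qquad \frac1{9a}\le\mathbb EV^{-1}\le\frac Ca,\qquad \mathbb EV^{-2}\le\frac C{a^2}.\tag{8}$$

The first identity is immediate. For the last bound, let $Z$ be a standard normal scalar. The variable $g'Ag/a$ is a convex combination of copies of $Z^2$. By convexity, for $t>0$,

$$\mathbb Ee^{-t(g\cdot\xi)^2/a}=\mathbb E\Big(1+\frac{2t\,g'Ag}{a}\Big)^{-1/2}\le\mathbb E(1+2tZ^2)^{-1/2}\le\mathbb E(2tZ^2)^{-1/4}\le Ct^{-1/4}.$$

Therefore

$$a^2\,\mathbb EV^{-2}=\int_0^\infty t\,\mathbb Ee^{-tV/a}\,dt\le\int_0^\infty t\min\{1,Ct^{-9/4}\}\,dt\le C .$$

Both bounds on $\mathbb EV^{-1}$ now follow from Jensen's inequality.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

The key step bounds how fast any learner can build up information about the mean in many directions at once.

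**Lemma.** *Let $N\ge b+3$ and $\tau>0$. Let $\Theta$ be an $N\times d$ standard Gaussian matrix, let $\Sigma=I+\tau\Theta'\Theta$, and let $\mu$ be independent of $\Theta$. Then every $(n,b)$-learner satisfies, for all $\beta>0$,*

$$\mathbb E\log\det\big(I+\beta J(\Sigma)\big)\le\frac{nb}{N-b-2}\Big(\frac\beta\tau+\frac{b+2}{N}\Big).\tag{9}$$

**Proof.** *Step 1: deleting one factor.* Let $\theta'$ be the first row of $\Theta$, and put $\Sigma_-=\Sigma-\tau\theta\theta'$. Let $\mathbb P$ be the joint law of $\Theta$, $\mu$ and the record. Let $\mathbb P_-$ be their joint law when the returns have covariance $\Sigma_-$ instead. Set

$$f_t=\sqrt\tau\,Q_t'\theta,\qquad p_t=|f_t|^2 .$$

The matrix $Q_t'\Sigma_-Q_t=I-f_tf_t'$ is positive definite, so $p_t<1$. By (6) and the Sherman–Morrison formula,

$$\Lambda:=\log\frac{d\mathbb P}{d\mathbb P_-}=\frac12\sum_t\left[\log(1-p_t)+\frac{(f_t\cdot\zeta_t)^2}{1-p_t}\right].$$

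Applying (7) conditionally on $(\Theta,\mu)$ gives $\mathbb E(f_t\cdot\zeta_t)^2=\mathbb Ep_t$. Since $\log(1-p)\le-p$ and $\frac1{1-p}=1+\frac p{1-p}$, the first-order terms cancel:

$$2\,\mathbb E\Lambda\le\sum_t\mathbb E\left[(f_t\cdot\zeta_t)^2\frac{p_t}{1-p_t}\right].\tag{10}$$

The bounds in the next step also show that $\Lambda$ is integrable.

*Step 2: rotating the factors.* Under $\mathbb P$, the conditional law of $\mu$ and the record depends on $\Theta$ only through $\Theta'\Theta$. The joint law is therefore invariant under $\Theta\mapsto O\Theta$ for every orthogonal $O$, and this map leaves $Q_t$ and $\zeta_t$ unchanged. In expectations of functions of $(f_t,\zeta_t)$, we may thus replace $\theta$ by $\Theta'o$, where $o$ is uniform on the unit sphere of $\mathbb R^N$ and independent of everything else.

Then $f_t=K_t'o$, where $K_t=\sqrt\tau\,\Theta Q_t$ satisfies $K_t'K_t\preceq I$. Condition on everything except $o$. Let $\Pi$ be the orthogonal projection onto a $b$-dimensional subspace containing the range of $K_t$. Then

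$$p_t\le B:=|\Pi o|^2\sim\mathrm{Beta}\Big(\frac b2,\frac{N-b}2\Big).$$

Given $B$, the vector $\Pi o$ is uniform on a sphere of radius $\sqrt B$ in that subspace. The conditional mean of $(f_t\cdot\zeta_t)^2=(\Pi o\cdot K_t\zeta_t)^2$ is therefore at most $B|\zeta_t|^2/b$. Using $\mathbb E|\zeta_t|^2=b$ and evaluating the beta integrals, we obtain

$$\mathbb E\frac{p_t}{1-p_t}\le\mathbb E\frac B{1-B}=\frac b{N-b-2},\tag{11}$$

$$\mathbb E\left[(f_t\cdot\zeta_t)^2\frac{p_t}{1-p_t}\right]\le\mathbb E\frac{B^2}{1-B}=\frac{b(b+2)}{N(N-b-2)} .\tag{12}$$

*Step 3: changing measure.* Let $J_-=J(\Sigma_-)$, so that $J_-\succeq J(\Sigma)$. This matrix is a function of the record and the other $N-1$ rows of $\Theta$. Under $\mathbb P_-$, the vector $\theta$ is therefore standard Gaussian and independent of $J_-$. Consequently

$$\Psi=\tfrac12\log\det(I+\beta J_-)-\tfrac\beta2\,\theta'J_-\theta$$

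satisfies $\mathbb E_-e^\Psi=1$, that is, $\mathbb Ee^{\Psi-\Lambda}=1$. The inequality $x\le e^x-1$ yields $\mathbb E\Psi\le\mathbb E\Lambda$. Moreover,

$$\tau\,\theta'J_-\theta=\sum_tf_t'(I-f_tf_t')^{-1}f_t=\sum_t\frac{p_t}{1-p_t}.$$

Hence

$$\mathbb E\log\det\big(I+\beta J(\Sigma)\big)\le\frac\beta\tau\sum_t\mathbb E\frac{p_t}{1-p_t}+2\,\mathbb E\Lambda ,$$

and (9) follows from (10)–(12). ∎

**Proof of Theorem 1.** Set

$$\ell=\lfloor k/2\rfloor,\qquad N=d-\ell,\qquad\tau=\frac{\kappa-1}{9d},\qquad v=\frac r{2d}.$$

Since $k\ge40$, we have $\ell\ge\max\{20,2k/5\}$, $N\ge d/2$ and $N-b-2\ge k/4$. Draw $\Sigma=I+\tau\Theta'\Theta$ with $\Theta$ as in the lemma, and draw $\mu\sim\mathcal N(0,vI)$ independently. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $J=J(\Sigma)$, and put

$$D=\mathbb E\sum_i\min\{v\lambda_i,1\}.$$

*Step 1: the posterior of the mean.* By (6), given $\Theta$ and the record, $\mu$ is Gaussian with covariance $\Gamma=(v^{-1}I+J)^{-1}\preceq vI$. Its conditional mean $\bar\mu$ satisfies

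$$\mathbb E|\bar\mu|^2=vd-\mathbb E\operatorname{tr}\Gamma=v\,\mathbb E\sum_i\frac{v\lambda_i}{1+v\lambda_i}\le vD .$$

As $\Sigma\succeq I$, we have $S(\hat u)\le(\hat u\cdot\mu)^2/|\hat u|^2$ for $\hat u\neq0$. The conditional expectation of this ratio is at most $|\bar\mu|^2+v$. Thus

$$\mathbb E\,S(\hat u)\le v(1+D).\tag{13}$$

*Step 2: bounding $D$.* Write $\bar n(r)=n_1+n_2$, where

$$n_1=\frac{d^2}{br},\qquad n_2=\frac{d^3}{b^2}\log(1+\psi),\qquad\psi=\frac{\kappa b}{rd}.$$

From $\operatorname{tr}J\le\operatorname{tr}(J\Sigma)=nb$ we get

$$D\le vnb=\frac d2\cdot\frac n{n_1}.\tag{14}$$

Suppose that $\kappa\ge2$, and take $\beta=\tau b/d$ in the lemma. The right side of (9) is at most

$$\frac{4nb}k\Big(\frac bd+\frac{6b}d\Big)=\frac{28nb^2}{kd}.$$

By concavity and monotonicity of the logarithm, $\min\{x,1\}\le\log(1+qx)/\log(1+q)$ for $x\ge0$ and $q>0$. Use this with $x=v\lambda_i$ and $q=\beta/v$. Here $q\ge\psi/9$, so $\log(1+q)\ge\frac19\log(1+\psi)$. We obtain

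$$D\le\frac{252\,nb^2}{kd\,\log(1+\psi)}=\frac{252\,d^2}k\cdot\frac n{n_2}.\tag{15}$$

If instead $\kappa<2$, then $n_2\le\kappa n_1\le2n_1$, and (14) alone suffices. In both cases,

$$D\le\frac{504\,d^2}k\cdot\frac n{\bar n(r)} .\tag{16}$$

*Step 3: selecting a market.* Let $\mu_0$ be the projection of $\mu$ onto $\ker\Theta$, which almost surely has dimension $\ell$. Consider the event

$$\mathcal E=\big\{\|\Theta\|\le3\sqrt d,\ \ |\mu|^2\le r,\ \ |\mu_0|^2\ge v\ell/2\big\}.$$

We use the bound $\mathbb P(\|\Theta\|>\sqrt N+\sqrt d+t)\le e^{-t^2/2}$ [23], together with Chebyshev's inequality for $\chi^2_d$ and $\chi^2_\ell$. They give

$$\mathbb P(\mathcal E^c)\le e^{-d/2}+\frac2d+\frac8\ell<\frac12 .$$

On $\mathcal E$ we have $I\preceq\Sigma\preceq\kappa I$. Since $\Sigma$ acts as the identity on $\ker\Theta$, we also have

$$\frac{rk}{10d}\le\frac{v\ell}2\le|\mu_0|^2\le s\le|\mu|^2\le r .$$

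By (13),

$$\mathbb E\Big[\frac{S(\hat u)}s\,\Big|\,\mathcal E\Big]\le\frac{4(1+D)}\ell\le\frac{10(1+D)}k .$$

The event $\mathcal E$ depends only on the market, so some market in $\mathcal E$ obeys the same bound. Substituting (16) completes the proof. ∎

### C.2 Proof of Theorem 2

Fix a market with $s>0$ and condition on the training record. Let $P_+$, $P_0$ and $P_-$ be the laws of the strategy's fresh randomization and its $m$ gains when the trading returns have covariance $\Sigma$ and mean $\mu$, $0$ and $-\mu$, respectively. Write $u_1,\dots,u_m$ for the positions, and put $Z=dP_0/dP_+$.

Scalar Gaussian densities satisfy

$$\frac{\varphi(y;0,v)^2}{\varphi(y;e,v)}=\exp(e^2/v)\,\varphi(y;-e,v).$$

Applying this in each period with a nonzero position gives

$$E_+Z^2=E_-\exp\Big(\sum_{i=1}^mS(u_i)\Big)\le e^{ms}.$$

Each gain is square integrable under $P_+$, so it is integrable under $P_0$ by Cauchy–Schwarz. Under $P_0$ it is conditionally symmetric and hence has mean zero. Therefore

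$$E_+(x_T-x_0)=-\operatorname{Cov}_+(x_T,Z),$$

which implies $\mathrm{SR}_T^2\le E_+Z^2-1$. Now $0\le\sum_iS(u_i)\le ms=|\rho|^2T$, so convexity of the exponential yields

$$\mathrm{SR}_T^2\le\big(e^{|\rho|^2T}-1\big)\;E_-\Big[\frac1m\sum_{i=1}^m\frac{S(u_i)}s\Big].\tag{17}$$

Define an $(n+m,b)$-learner as follows. It carries out the strategy's training on the first $n$ periods. It then runs the strategy on the other $m$ periods, but reports each gain to it with the sign reversed. Finally it outputs $u_i$ for a uniformly random index $i$. The reversed gains have law $P_-$. Averaging (17) over the training record therefore gives

$$\mathbb E\,\mathrm{SR}_T^2\le\big(e^{|\rho|^2T}-1\big)\,\frac{\mathbb E\,S(\hat u)}s .$$

This learner does not depend on the market, so Theorem 1 applies to it. ∎

### C.3 Proof of Theorem 3

Fix $u\in\mathbb R^d$. For the current $L$, put $\alpha=L^{-1}u$ and

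$$\Phi=a|\alpha|^2=d\;u'Hu .$$

Note that $\alpha'A\alpha=u'\Sigma u$ does not depend on $L$.

Condition on the past, and let $\eta=\eta_0/d^2$ and $f=\hat\xi\sqrt{\eta/V}$. After the update (4),

$$a_+=a-\frac{f'Af}{1+|f|^2},\qquad|\alpha_+|^2=|\alpha|^2+(f\cdot\alpha)^2 .$$

Using $a_+\le a$ and $(1+|f|^2)^{-1}\ge1-|f|^2$, we find

$$\Phi_+\le\Phi+\big[a(f\cdot\alpha)^2-|\alpha|^2f'Af\big]+|\alpha|^2\,|f|^2f'Af .\tag{18}$$

The Gaussian fourth-moment formula gives $\mathbb E[\hat\xi\hat\xi'\mid\xi]=b|\xi|^2I+b(b+1)\xi\xi'$. Hence

$$\mathbb E\,\hat\xi\hat\xi'=b\,aI+b(b+1)A .$$

The variable $V$ is independent of $\hat\xi$. The contributions of $b\,aI$ to the bracket in (18) cancel, and the bracket has expectation

$$\eta\,b(b+1)\,\mathbb EV^{-1}\,\big[a\,u'\Sigma u-|\alpha|^2\operatorname{tr}A^2\big].\tag{19}$$

For the last term of (18), recall that a polynomial $p$ of degree at most three in Gaussian variables satisfies $\mathbb Ep^4\le9^3(\mathbb Ep^2)^2$ [24, Chapter 5]. Every linear functional of $\hat\xi$ is such a polynomial. Expand $|\hat\xi|^2$ and $\hat\xi'A\hat\xi$ as sums of squares and apply Cauchy–Schwarz to each product. This gives

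$$\mathbb E\big[|\hat\xi|^2\,\hat\xi'A\hat\xi\big]\le9^3\,\mathbb E|\hat\xi|^2\;\mathbb E\,\hat\xi'A\hat\xi\le9^3\,b^2(d+b+1)^2\,a\operatorname{tr}A^2 ,$$

where we used $a^2\le d\operatorname{tr}A^2$. By (8), $a\,\mathbb EV^{-2}\le C\,\mathbb EV^{-1}$. Since $d+b+1\le3d$, the last term of (18) has expectation at most

$$C\eta_0\cdot\eta\,b(b+1)\,\mathbb EV^{-1}\,|\alpha|^2\operatorname{tr}A^2 .$$

Fix $\eta_0\le1$ so that $C\eta_0\le\frac12$. Combine this bound with (19), and use $\operatorname{tr}A^2\ge a^2/d$ and then (8):

$$\mathbb E\Phi_+\le\Phi+\eta\,b(b+1)\,a\,\mathbb EV^{-1}\Big[u'\Sigma u-\frac\Phi{2d}\Big]\le(1-q)\Phi+Cqd\;u'\Sigma u ,$$

where $q=\eta\,b(b+1)/(18d)$ lies in $[cb^2/d^3,1]$. Iterating gives

$$\mathbb E\Phi_j\le e^{-qj}\Phi_0+Cd\;u'\Sigma u .$$

Finally, $\Phi_0=|u|^2\operatorname{tr}\Sigma\le d\kappa\,u'\Sigma u$. Since $u$ was arbitrary, the theorem follows. ∎

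### C.4 Proof of Theorem 4

For $n<65$ the claim holds with $C\ge65$. Assume $n\ge65$, so that $M\ge n/130$. Condition on the first stage and put $\alpha^*=A^{-1}\nu$. Then $L\alpha^*=u^*$ and

$$F(L\alpha)=(\alpha-\alpha^*)'A(\alpha-\alpha^*).$$

Since $s\le1$, we have $\nu\nu'\preceq A$ and $\alpha^{*\prime}A\alpha^*\le1$.

*Step 1: the gradient estimate.* Condition also on the current iterate $\alpha$, and let $v=\alpha'A\alpha$. If $\alpha=0$, omit the terms containing $h$ in what follows.

Given $(h,\xi,\tilde\xi)$, the summands in (5) are independent, with common mean $(\alpha\cdot\xi)\xi-\tilde\xi$. Thus $\mathbb E\hat\nabla=A(\alpha-\alpha^*)$. By Cauchy–Schwarz and Gaussian moment bounds, the conditional second-moment matrix of each summand is at most

$$C\big[h^{-2}(\alpha\cdot\xi)^4+h^2|\xi|^4+|\tilde\xi|^2\big]\,I .\tag{20}$$

The variable $h^2$ is independent of $(\xi,\tilde\xi)$ and has the law of $v\chi_3^2/V$, with independent numerator and denominator. By (8) and $\mathbb E(1/\chi_3^2)=1$,

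$$\mathbb Eh^{-2}=9a/v,\qquad\mathbb Eh^2\le Cv/a .$$

Also $\mathbb E(\alpha\cdot\xi)^4=3v^2$, $\mathbb E|\xi|^4\le3a^2$ and $\mathbb E|\tilde\xi|^2\le2a$. The expectation of (20) is therefore at most $Ca(1+v)I$. For the conditional mean we use

$$\mathbb E\big[(\alpha\cdot\xi)^2\xi\xi'\big]=vA+2A\alpha\alpha'A\preceq3vA,\qquad\mathbb E\,\tilde\xi\tilde\xi'\preceq2A .$$

Averaging the $b$ summands gives $\mathbb E\hat\nabla\hat\nabla'\preceq C(1+v)\big(A+\frac abI\big)$.

Write the update as $\alpha\leftarrow\alpha-\gamma\nabla$, where

$$\gamma=\frac{\gamma_0b}d\,\mathbb EV^{-1},\qquad\nabla=\frac{\hat\nabla}{\tilde V\,\mathbb EV^{-1}} .$$

The number $\gamma$ is the same in every round. By (8) and $v\le2+2F(L\alpha)$, there is an absolute constant $K\ge1$ such that

$$\mathbb E\nabla=A(\alpha-\alpha^*),\qquad\mathbb E\nabla\nabla'\preceq K\big(1+F(L\alpha)\big)\Big(A+\frac abI\Big).\tag{21}$$

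By (8) again, we can fix $\gamma_0$ so that

$$\frac{cb}{ad}\le\gamma\le\frac b{2Kad}.$$

In particular, $0\preceq I-\gamma A\preceq I$.

*Step 2: averaging.* Let $e_i=\alpha_i-\alpha^*$ and $F_i=e_i'Ae_i$. Taking the trace in (21) gives

$$\mathbb E|e_{i+1}|^2\le\mathbb E|e_i|^2-2\gamma\,\mathbb EF_i+\gamma(1+\mathbb EF_i).$$

Summing over $i$, we obtain

$$\frac1M\sum_{i<M}\mathbb EF_i\le1+B_0,\qquad B_0:=\frac{|\alpha^*|^2}{\gamma M}.\tag{22}$$

The errors obey $e_{i+1}=(I-\gamma A)e_i-\gamma\,\Xi_i$, where the $\Xi_i=\nabla_i-Ae_i$ are martingale differences. Therefore

$$\frac1M\sum_{i<M}e_i=\frac1M\sum_{i<M}(I-\gamma A)^ie_0-\frac1M\sum_{i<M}A^{-1}\big(I-(I-\gamma A)^{M-1-i}\big)\Xi_i .$$

Measure both terms in the norm $(e'Ae)^{1/2}$. For $\lambda>0$ we have $\lambda\min\{1,(\gamma M\lambda)^{-1}\}^2\le(\gamma M)^{-1}$, so the first term has squared norm at most $B_0$. The second term has mean zero. By orthogonality, (21) and (22), its expected squared norm is at most

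$$\frac1{M^2}\sum_{i<M}\mathbb E\,\Xi_i'A^{-1}\Xi_i\le\frac{K(2+B_0)}M\Big(d+\frac{a\operatorname{tr}A^{-1}}b\Big)\le(2+B_0)B_1,$$

where $B_1=2Ka\operatorname{tr}A^{-1}/(bM)$. The last inequality uses $a\operatorname{tr}A^{-1}\ge d^2\ge bd$. Given the first stage, it follows that

$$\mathbb E\min\{1,F(\hat u)\}\le\min\{1,\,B_0+(2+B_0)B_1\}\le B_0+3B_1 .$$

*Step 3: removing the conditioning.* By the definition of $H_M$,

$$a|\alpha^*|^2=d\;u^{*\prime}H_Mu^*,\qquad a\operatorname{tr}A^{-1}=d\operatorname{tr}(H_M\Sigma^{-1}).$$

Hence

$$B_0+3B_1\le\frac{Cd}{bM}\Big[d\;u^{*\prime}H_Mu^*+\operatorname{tr}(H_M\Sigma^{-1})\Big].$$

The right side is linear and monotone in $H_M$. Theorem 3, together with $u^{*\prime}\Sigma u^*\le1$ and $M\ge n/130$, completes the proof. ∎

### C.5 Proof of Theorem 5

By (2), it suffices to prove the lower bound for the loss $s-S(\hat u)$ and the upper bound for $\min\{1,F(\hat u)\}$.

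For the lower bound, suppose that an $(n,b)$-learner has expected loss at most $\varepsilon$ throughout $\mathcal M(\kappa)$. Apply Theorem 1 with $r=20\varepsilon/\delta\le1$, noting that $k\ge\delta d\ge40$. The resulting market has $s\ge2\varepsilon$, so

$$\frac12\le\frac{\mathbb E\,S(\hat u)}s\le\frac14+\frac{5040\,n}{\delta^2\,\bar n(r)} .$$

Concavity of the logarithm gives $\bar n(r)\ge(\delta/20)\,\bar n(\varepsilon)$. Thus $n\ge c\,\delta^3\,\bar n(\varepsilon)$.

For the upper bound, let $c_1,C_1$ be the constants in Theorem 4. Take $n\ge C_2\,\bar n(\varepsilon)$, where $C_2=\max\{2C_1,1/c_1\}$. The first term in Theorem 4 is then at most $\varepsilon/2$. Put

$$\psi=\frac{\kappa b}{\varepsilon d},\qquad x=\frac{c_1nb^2}{d^3}\ge c_1C_2\log(1+\psi).$$

By Bernoulli's inequality, $xe^x\ge e^x-1\ge c_1C_2\psi$. The second term in Theorem 4 is therefore

$$\frac{C_1d^2\kappa}{bn}\,e^{-x}=\frac{C_1c_1\,\varepsilon\psi}{xe^x}\le\frac{C_1}{C_2}\,\varepsilon\le\frac\varepsilon2 .$$

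This proves the upper bound. ∎
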